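# Optimal Regret Exponents for Budget-Limited Second-Price Bidding with Hidden Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a fixed budget wants to win as many as possible of $T$ second-price auctions, whose prices are drawn independently from an unknown distribution on $\{1,\dots,C\}$. Tran-Thanh et al. give regret bounds of $O(T^{2/3})$ and $O(\sqrt T)$ when she sees the price of every auction she wins. We determine how much of this information is needed. Our advertiser sees only whether she wins, and may look at her remaining budget $k$ times.

For every fixed $k$ we find the minimax expected regret, up to logarithmic factors, in two settings. If $C\ge3$ is fixed and all nonzero price probabilities are at least a constant $\pi\le1/8$, it is $T^{2/(2^{k+1}+1)}$. Thus $T^{2/3}$ needs no price information, and a single look gives $T^{2/5}$. For arbitrary distributions with $k+5\le C\le T$, it is $T^{2^{k+1}/(2^{k+2}-1)}$. The lower bounds hold against the optimal online policy, even if the looks are timed adaptively and disclose all past prices.

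## 1 Introduction

An agent who paces a budget across sponsored search auctions must learn what her bids cost. In the model of Amin et al. [1] and Tran-Thanh et al. [15], her data are censored, because she observes the market price only when she wins. The analysis in [15] gives an $O(T^{2/3})$ regret bound for $\varepsilon$-First, and distribution-dependent $O(\sqrt T)$ bounds for GPL and LuekerLearn. All three algorithms feed observed payments into an estimator of the price distribution, and choose each bid from the exact residual budget.

We ask how far these guarantees can be pushed when the payments are hidden too. An advertiser can count the visitors who reach her site, but in a second-price auction this does not tell her what they cost. We therefore let her see each win or loss, together with at most $k$ *statements* of her balance. With $k=T$ this is the model of [15]. We keep its benchmark, the optimal policy that knows the distribution and sees every payment.

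Our results involve the exponents
$$\beta_k=\frac{2}{2^{k+1}+1}=\frac23,\frac25,\frac29,\frac2{17},\dots\qquad \alpha_k=\frac{2^{k+1}}{2^{k+2}-1}=\frac23,\frac47,\frac8{15},\frac{16}{31},\dots$$
for $k=0,1,2,3,\dots$. For i.i.d. prices in $\{1,\dots,C\}$, we prove the following.

- The algorithm LateCheck has regret $\tilde O(T^{\beta_k})$ for every budget. The constant depends on $C$ and on the smallest nonzero price probability, which the algorithm does not know. So one statement already improves on the distribution-dependent $O(\sqrt T)$ bounds of [15].
- The algorithm EarlyCheck has regret $O(T^{\alpha_k}\ln^3(CT))$, with an absolute constant, for every distribution and budget.
- For every fixed $k$, both exponents are minimax optimal. The first lower bound uses three prices, each of probability at least $1/8$, and the second uses $k+5$ prices. With five prices, no number of statements gives worst-case regret $o(\sqrt T)$.

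Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the algorithms, and Section 5 analyses them. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

The closest papers are [1] and [15]. Regret of order $\sqrt T$ is also known for bandits with knapsacks [5] and for adaptive pacing [6]. Flajolet and Jaillet [9] obtain logarithmic regret under a nondegeneracy condition, in a framework that covers [15]. Li and Zhang [12] obtain constant regret for resource allocation with finitely many observable request types. In all these works the learner sees what she consumes in every round. We know of no earlier bounds for this problem with hidden payments.

A second line of work limits how often a policy is recomputed. Bumpensanti and Wang [7] and Li, Wang and Zhang [11] re-solve a linear program at times that accumulate doubly exponentially near the deadline, and LateCheck borrows this kind of schedule. EarlyCheck borrows the grid used for batched bandits [10, 14], and $\alpha_k$ equals the exponent for $k+2$ batches. Those bounds do not apply here. Our agent may react to every auction, but a statement gives her only one total, accumulated under many different bids.

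Recovering payments from win probabilities rests on Myerson's payment identity [13]. Estimating that identity with a random lower bid comes from mechanism design [2, 4]. The exponent $2/3$ for costly information is familiar from partial monitoring [8]. Our distribution-free lower bounds use rare marginal prices, a device that Arlotto and Gurvich [3] use against the hindsight benchmark, and a pigeonhole argument over time scales as in [10].

## 3 Model Description

There are $T\ge4$ auctions. The prices $x_t$ are i.i.d. with an unknown distribution $p$ on $\{1,\dots,C\}$. The agent knows $T$, $C$ and her integer budget $B<CT$. We write $r=B/T$, and $B_t$ for the balance before auction $t$.

In auction $t$ she submits an integer bid $b_t$, which the platform caps at her balance. She wins if $x_t\le\min\{b_t,B_t\}$, and is then charged $x_t$. She observes only the win indicator $w_t$. At most $k$ times, chosen adaptively, she may request a statement. A statement *at time $s$* follows auction $s$ and reports $B_{s+1}$.

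Let $G^A$ be the expected number of wins of a possibly randomised algorithm $A$. Let $G^*$ be the optimal value for an agent who knows $p$ and always sees $B_t$. The regret is $R^A=G^*-G^A$.

For integers $b\ge0$, put
$$F(b)=P(x\le b),\qquad \mu(b)=\sum_{\sigma\le b}\sigma p(\sigma),\qquad I(b)=\mathbb E(b-x)_+=\sum_{\sigma=0}^{b-1}F(\sigma).$$
A real bid $y\ge0$ is placed by rounding it randomly to an adjacent integer, with mean $y$. Bids above $C$ act as $C$. The win probability $F(y)$ and the expected payment $\mu(y)$ are then linear interpolations. The outcome $w$ always satisfies $(\lceil y\rceil-x)w=(\lceil y\rceil-x)_+$, so
$$\mu(y)=\lceil y\rceil F(y)-I(\lceil y\rceil).\tag{1}$$

It is convenient to study the *overdraft run* of an algorithm, in which bids are not capped and the balance may become negative. The algorithm is extended arbitrarily, within its $k$ statements, to histories that cannot occur in the real run. Let $W$ be the number of wins in this run and $Y$ its final balance.

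For $v\ge1$, call an auction a *$v$-mistake* if it is lost at a price below $v$ or won at a price above $v$. Define
$$U_v=\frac Bv+\sum_t\Big(1-\frac{x_t}v\Big)_+,\qquad V_v=\mathbb EU_v .$$
Let $\ell_v(b)$ be the expectation of $|1-x/v|\,\mathbf 1\{v\text{-mistake}\}$ under the bid $b$.

**Lemma 1.** *In the overdraft run,*
$$U_v-W=\sum_{v\text{-mistakes}}|1-x_t/v|+Y/v.\tag{2}$$
*No policy that respects the budget wins more than $U_v$ auctions. The real run wins at least $W-(-Y)_+$ auctions.*

*Proof.* Identity (2) rearranges $W=\sum_t(1-x_t/v)w_t+(B-Y)/v$. The second claim is the case $Y\ge0$. The two runs agree until the first win that makes the overdraft balance negative. That win leaves a balance of at most $-1$, and each later win lowers it by at least 1. ∎

Finally, put $\lambda=2\ln T$. Call the price sequence *typical* if, for every interval $J$ of auctions and every $b\le C$,
$$\big|\#\{t\in J:x_t\le b\}-F(b)|J|\big|\le\sqrt{\lambda|J|}.\tag{3}$$
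By Hoeffding's inequality, this fails with probability at most $2C/T^2$. Let $S_J(b)=\sum_{t\in J}x_t\mathbf 1\{x_t\le b\}$. For a typical sequence, summation by parts gives
$$\big|S_J(b)-\mu(b)|J|\big|\le2C\sqrt{\lambda|J|}.\tag{4}$$

## 4 Algorithms

### 4.1 The LateCheck Algorithm

LateCheck chooses a base bid $q$ and keeps an estimate $\hat Y$ of the money that would be left if it bid $q$ until the end. It moves this amount towards zero with a neighbouring bid, and always stops short of zero. As a result, it never has to undo a correction.

Let $n=\lceil\max\{T^{\beta_k},\ln^2T\}\rceil$ and $h=\sqrt{\lambda/n}$. Let $\gamma\ge2C$ be a large enough constant depending only on $C$.

**Algorithm 1: LateCheck**

1. Bid each $b\in\{1,\dots,C\}$ in $n$ consecutive auctions. Let $\tilde F(b)$ be its win frequency, and set $\tilde F(0)=0$. Put $\tilde p(\sigma)=\tilde F(\sigma)-\tilde F(\sigma-1)$ and $\tilde\mu(b)=\sum_{\sigma\le b}\sigma\tilde p(\sigma)$.
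2. The *candidates* are 0 and all $\sigma$ with $\tilde p(\sigma)>2h$. Let $\tilde\pi$ be the least such $\tilde p(\sigma)$. Let $q$ be a candidate minimising $|\tilde\mu(q)-r|$. Let $q^-<q<q^+$ be the adjacent candidates, where they exist.
3. Bid $q$ in $\lceil T/4\rceil$ auctions, and let $\hat F$ be the win frequency.
4. Set
$$\Lambda=(16\gamma/\tilde\pi)^2\lambda,\quad m_0=T^2/n,\quad m_{i+1}=\lceil\sqrt{\Lambda m_i}\rceil,\quad e_i=\gamma\sqrt{\lambda m_i}.$$
Let $k'$ be the least $i$ such that $i=k$ or $m_i<100\Lambda$.
5. Start stage 0 now, with $\hat Y=B-T\tilde\mu(q)$. For $1\le i\le k'$, start stage $i$ at auction $t_i=T-m_i+1$. Request $B_{t_i}$ and set $\hat Y=B_{t_i}-m_i\hat\mu$. Here $\hat\mu=(B-B_{t_1}-X)/(t_1-1)$, where $X$ is the net decrease of $\hat Y$ during stage 0.
6. Begin each stage with a *correction*, if the required neighbour exists. If $\hat Y>2e_i$, bid $q^+$ until $\hat Y\le2e_i$. If $\hat Y<-2e_i$, bid $q^-$ until $\hat Y\ge-2e_i$. After each such bid $b_t$, subtract $\max\{b_t,q\}(w_t-\hat F)$ from $\hat Y$. Bid $q$ for the rest of the stage.

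If a step is not well defined, the algorithm bids 0 from then on.

### 4.2 The EarlyCheck Algorithm

When some prices are very rare, the agent must decide early whether they are worth paying. EarlyCheck therefore uses its statements to speed up a binary search.

We may assume $k\le\lceil\log_2\log_2T\rceil$, because this value already gives $T^{\alpha_k}\le2\sqrt T$. Put $L=\ln(CT)$ and $\rho=T^{\alpha_k}$. For $-1\le j\le k+1$, put
$$n_j=\lceil\rho^{\,2-2^{-j}}\rceil,\qquad h_j=K_1\sqrt{L/n_j}.$$
Then $n_{-1}=1$, $n_{k+1}=T$, and
$$\rho/2\le n_{j+1}/\sqrt{n_j}\le2\rho.\tag{5}$$
Let $\zeta=K_2\rho L^3/T$. Here $K_1$ and $K_2$ are large absolute constants. The algorithm searches for the root of the increasing function
$$g(y)=\mu(y)+\zeta(1+y)-r,$$
whose middle term is a safety margin.

A *probe from $a$ to $y$* is a single auction. If $\lceil a\rceil=\lceil y\rceil$, it bids $y$. Otherwise it bids a uniformly random integer from $\min\{\lceil a\rceil,\lceil y\rceil\}$ to $\max\{\lceil a\rceil,\lceil y\rceil\}-1$. Its *output* is $(\lceil y\rceil-\lceil a\rceil)w$, which has mean $I(\lceil y\rceil)-I(\lceil a\rceil)$. Its bid always lies between $a$ and $y$.

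Each level $j\in\{0,\dots,k\}$ can hold an *anchor* $a_j$ and an estimate $\hat I_j$ of $I(\lceil a_j\rceil)$. Initially only level 0 has one, with $a_0=\hat I_0=0$.

**Algorithm 2: EarlyCheck**

Query $y=1,2,4,\dots$ until $g(y)$ is declared positive. Then bisect between the last two queries, or between 0 and 1 if there was only one. To query $y$, run the following test for $j=0,\dots,k$.

1. If level $j$ has no anchor, *calibrate* it. Bid $y$ in $n_j$ auctions and request a statement. Let $y_1,\dots,y_N$ be all the real bids placed so far. For each $s\le N$, make one *replay* probe from $y_s$ to $y$. Set $a_j=y$ and
$$\hat I_j=\frac1N\Big(\sum_{s\le N}\lceil y_s\rceil w_s-(B-B_{N+1})+\text{sum of the replay outputs}\Big).$$
2. Bid $y$ in $n_j$ auctions, with win frequency $\hat F$. Make $n_j$ probes from $a_j$ to $y$, with average output $\hat P$. Put
$$\hat g=\lceil y\rceil\hat F-\hat I_j-\hat P+\zeta(1+y)-r.$$
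3. If $|\hat g|>2h_j\lceil y\rceil$, declare that $g(y)$ has the sign of $\hat g$ and end the query. Otherwise $y$ *passes* level $j$.

If $y$ passes level $k$, bid $y$ in all remaining auctions. Each of the levels $1,\dots,k$ uses at most one statement.

## 5 Performance Analysis

We start with the distribution-dependent bound, which needs no nondegeneracy condition on the budget.

**Theorem 2.** *Suppose every nonzero $p(\sigma)$ is at least $\pi$. There is a constant $K$, depending only on $C$ and $\pi$, such that for all $T$, $B$ and $k$ the regret of LateCheck is at most $K(T^{\beta_k}+\ln T)\ln T$.*

*Proof.* We may assume that $T$ is large in terms of $C$ and $\pi$. All $o(\cdot)$ terms below are uniform in $p$, $B$ and $k$. Atypical sequences contribute at most $2C/T$ to the regret, so fix a typical sequence and consider the overdraft run.

We have $h=o(1)$, $|\tilde p-p|\le2h$ and $|\tilde\mu-\mu|\le2Ch$. Hence the nonzero candidates are exactly the support of $p$. Taking $\pi$ to be the least nonzero probability, we also have $3\pi/4\le\tilde\pi\le5\pi/4$.

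Since $m_1=o(T)$, stage 0 lasts $3T/4-o(T)$ auctions. For $1\le i\le k'$ we have $m_i\ge10\Lambda$, and stage $i$ lasts at least $4m_i/5$ auctions.

Let
$$Y_t=B_t-S_{[t,T]}(q),$$
so that $Y_{T+1}=Y$. Bidding $q$ leaves $Y_t$ unchanged. A correction bid lowers it by $\max\{b_t,q\}(w_t-\mathbf 1\{x_t\le q\})$, because no possible price lies strictly between adjacent candidates.

*Step 1: $|\hat Y-Y_t|\le e_i$ throughout stage $i$.* By (3), $|\hat F-F(q)|\le2\sqrt{\lambda/T}$. So the first $d$ bids of a correction change $\hat Y-Y_t$ by at most
$$C\big(\sqrt{\lambda d}+2d\sqrt{\lambda/T}\big)\le3C\sqrt{\lambda d},\tag{6}$$
where $d\le\min\{m_i,T\}$.

At the start of stage 0 the error is at most $C^2n+2C\sqrt{\lambda T}+2CTh$. This is $O(C^2\sqrt{\lambda m_0})$, since $n\le2T^{2/3}$.

If there are further stages, then $k\ge1$ and $n\le\sqrt T$. By (6), the numerator of $\hat\mu$ is within $C^2n+3C\sqrt{\lambda T}$ of $S_{[1,t_1-1]}(q)$. Thus (4) gives $|\hat\mu-\mu(q)|=O(C^2\sqrt{\lambda/T})$. The error at the start of stage $i\ge1$ is therefore at most
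$$m_i|\hat\mu-\mu(q)|+2C\sqrt{\lambda m_i}=O(C^2\sqrt{\lambda m_i}).$$
Taking $\gamma$ to be a large multiple of $C^2$ proves the claim.

*Step 2: the sign of $Y_t$ is constant from stage 0 on.* Each bid moves $\hat Y$ by at most $C\le e_i/2$. Throughout a correction with $q^+$, including its end, we therefore have $\hat Y>e_i$ and hence $Y_t>0$. Likewise $Y_t<0$ throughout a correction with $q^-$. In particular, at most one of the two neighbours is ever used after step 3.

Suppose the neighbour that matches this sign does not exist. If $Y>0$, then $q$ is the largest possible price, and the algorithm wins all but at most $Cn$ auctions within budget. If $Y<0$, then $q=0$ and step 1 overspent, so $G^*\le B\le C^2n$. The theorem holds in both cases, and we now exclude them.

*Step 3: stage $i$ ends with $|Y_t|\le3e_i$.* By Steps 1 and 2, it suffices to show that each correction ends within its stage.

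For stage 0, let $\Delta\ge\pi$ be the distance between $\mu(q)$ and the value of $\mu$ at the neighbour used. By the choice of $q$, initially $|Y_t|\le T\Delta/2+o(T)$. A correction of length $\lceil0.6T\rceil$ would move $Y_t$ by $0.6T\Delta-o(T)$ and change its sign. So the correction is shorter.

For $i\ge1$, initially $|Y_t|\le3e_{i-1}$. Let $d=\lceil m_i/2\rceil\ge16\lambda/\pi^2$. By (3), a correction of length $d$ would move $Y_t$ by at least
$$\pi d-2\sqrt{\lambda d}\ge\pi m_i/4\ge4\pi e_{i-1}/\tilde\pi>3e_{i-1}.$$
This would again change its sign.

*Step 4: the regret.* From step 3 of the algorithm on, all bids lie in one pair of adjacent candidates. Let $v$ be the larger of the two. Then $v$-mistakes occur only in the first $Cn$ auctions. By Lemma 1, no feasible policy beats the real run by more than $C^2n+6e_{k'}$.

Induction gives $m_i\le4\Lambda m_0^{2^{-i}}$. Since $(2-\beta_k)2^{-k}=2\beta_k$, we obtain
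$$m_{k'}\le100\Lambda m_0^{2^{-k}}\le100\Lambda T^{2\beta_k}.$$
Hence $e_{k'}\le KT^{\beta_k}\ln T$. ∎

In particular, $\lceil\log_2\log_2T\rceil$ statements give regret $O(\ln^2T)$ for each fixed distribution. We now remove the dependence on $\pi$.

**Theorem 3.** *There is an absolute constant $K$ such that, for all $p$, $C$, $T$, $B$ and $k$, the regret of EarlyCheck is at most $KT^{\alpha_k}\ln^3(CT)$.*

*Proof.* If $\zeta\ge\min\{1,r\}$, then $G^*\le\min\{T,B\}\le\zeta T$ and we are done. Otherwise $g$ has a unique root $y^*\in(0,CT]$. Put $v=\lceil y^*\rceil$. By Lemma 1 and (1),
$$G^*\le V_v=TF(y^*)+\frac{T(r-\mu(y^*))}v\le TF(y^*)+2\zeta T.\tag{7}$$
We again work with the overdraft run.

*Step 1: accuracy of the tests.* Let $\bar y$ be the largest query so far. It is a power of two, it bounds all bids so far, and the current query satisfies $\bar y\le2\lceil y\rceil$.

In a calibration, $N(\hat I_j-I(\lceil a_j\rceil))$ equals
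$$\sum_{s\le N}\big[(\lceil y_s\rceil-x_s)_+-I(\lceil y_s\rceil)\big]$$
plus the sum of the centred replay outputs. For each fixed $N\le T$ and each $\bar y\in\{1,2,4,\dots,2^T\}$, apply Azuma's inequality to the displayed sum restricted to terms with $y_s\le\bar y$. The replay sum, $\hat F$ and $\hat P$ have independent terms given the history at their start, so Hoeffding's inequality applies to them.

There are $O(T^2)$ such events, and $N\ge n_j$. For large $K_1$, it follows from (1) that with probability at least $1-1/T$ every completed test satisfies
$$|\hat g-g(y)|\le h_j\lceil y\rceil.$$
Assume this from now on.

All declared signs are then correct, so all bids are at most $2v$. A query with $|g(y)|\le h_k$ passes every level. Since $g$ is $(C+1)$-Lipschitz and $h_k\ge T^{-1/2}$, the number of queries is $Q=O(L)$.

*Step 2: the total cost.* Define the *cost* of a bid $y$ as $|F(y)-F(y^*)|$. A bid that lies between two others costs no more than the costlier of them.

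The slope of $\mu$ at a point $z$ is $\lceil z\rceil$ times the slope of $F$. So if $y$ passes level $j$, then
$$\tfrac12\lceil y\rceil\,|F(y)-F(y^*)|\le|\mu(y)-\mu(y^*)|\le|g(y)|\le3h_j\lceil y\rceil,$$
and $y$ costs at most $6h_j$.

Call an auction in a test *original* if it is not a replay. There are at most $(2Q+1)n_j$ original auctions at level $j$. Each costs at most $6h_{j-1}$. This is trivial for $j=0$, and otherwise holds because both $y$ and $a_j$ have passed level $j-1$.

Regard the replay of auction $s$ as a child of $s$. Each calibration at most doubles the family of an original auction, so a family has at most $2^k$ members. Levels are calibrated in increasing order, each before its first use. A family founded at level $j$ is thus replayed only towards anchors of level at least $j$, and all its members cost at most $6h_{j-1}$.

Including the final phase, the total cost is
$$\Gamma\le2^k(2Q+1)\sum_{j=0}^k6n_jh_{j-1}+6Th_k=O(\rho L^3).$$
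Here we used (5) and $2^k(k+1)=O(L^{3/2})$. The implied constant does not depend on $K_2$.

*Step 3: the budget suffices.* Apply Azuma's inequality to the wins, and to the payments at bids of at most $2v$. Outside a further event of probability $O(1/T)$,
$$W\ge TF(y^*)-\Gamma-O(\sqrt{TL}),\qquad B-Y\le T\mu(y^*)+2v\Gamma+O(v\sqrt{TL}).$$
Since $T\mu(y^*)\le B-\zeta Tv$, a large $K_2$ ensures $Y\ge0$. The real run then equals the overdraft run, and (7) completes the proof. ∎

## 6 Lower Bounds

Both theorems in this section allow randomised algorithms. They also allow each statement to disclose all past prices.

**Theorem 4.** *Fix $k\ge0$, and let $C=3$ and $B=T$. There is $c_k>0$ such that, for all large $T$, every algorithm with $k$ statements has regret at least $c_kT^{\beta_k}$ on some distribution whose three probabilities are at least $1/8$.*

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold with $B=2T$.*

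*(i) For $C=k+5$, every algorithm with $k$ statements has regret at least $cT^{\alpha_k}/C^5-2C\sqrt T$ on some distribution.*

*(ii) For $C=5$ and all large $T$, every algorithm, with any number of statements, has regret at least $c\sqrt T$ on some distribution.*

### 6.1 Preliminaries

The *marginal price* is the integer $v$ with $\mu(v-1)<r\le\mu(v)$. We first compare $G^*$ with $V_v$. Write $S(b)=S_{[1,T]}(b)$.

**Lemma 6.** *If $v$ is the marginal price, then $G^*\ge V_v-C\sqrt T$. Moreover,*
$$G^*\ge V_v-K\ln T-2\,\mathbb E\big[(S(v-1)-B)_++(B-S(v))_+\big],$$
*where $K$ depends only on $C$ and a lower bound on $p(v)$.*

*Proof.* The bids $v-1$ and $v$ make no $v$-mistakes. For the first claim, always bid the real $y\in(v-1,v]$ with $\mu(y)=r$. Then $\mathbb EY=0$ and $\mathbb E|Y|\le C\sqrt T$, and Lemma 1 applies.

For the second, let $r'=(\mu(v-1)+\mu(v))/2$ and $D_t=B_t-r'(T-t+1)$. Bid $v$ when $D_t\ge0$, and $v-1$ otherwise. By Lemma 1, this policy wins at least $U_v-2|Y|$ auctions, where $Y=D_{T+1}$.

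If $D_1,\dots,D_{T+1}$ are all nonnegative, then $|Y|=(B-S(v))_+$. If they are all negative, then $|Y|=(S(v-1)-B)_+$. Otherwise, let $d$ be the number of auctions after the last crossing. The bid is constant on these auctions, so for typical prices (4) gives
$$|Y|\le C+2C\sqrt{\lambda d}-p(v)d/2\le K\ln T.$$
Atypical sequences with a crossing have $|Y|\le C(T+1)$ and contribute only a constant. ∎

All our instances belong to families $p_\theta$, with $|\theta|\le1/8$, of the form
$$p_\theta(1)=\tfrac14-\tfrac\theta2,\qquad p_\theta(2)=\tfrac14+\tfrac\theta2 .$$
The other probabilities do not depend on $\theta$, and the marginal price satisfies $v\ge3$. Call an auction *cheap* if $x_t\le2$, and a bid *low* if $b_t\le1$. Then $\ell_v(0)\ge1/6$, and every low bid has $\ell_v(b)\ge1/16$.

From now on, bids and balances refer to the overdraft run.

**Lemma 7.** *For these instances,*
$$V_v-G^A\ge\mathbb E\sum_t\min\{\ell_v(b_t),\tfrac1{12}\}+\frac{\mathbb E|Y|}{12C}-C.$$

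*Proof.* Let $\nu$ be the number of auctions that start with $B_t\ge C$. The two runs agree on these auctions, and the real run wins fewer than $C$ others. Apply (2) to the policy that follows $A$ for these $\nu$ auctions and then bids 0:
$$V_v-G^A+C\ge\mathbb E\Big[\sum_{t\le\nu}\ell_v(b_t)+\frac{T-\nu}6+\frac{B_{\nu+1}}v\Big].$$
We have $B_{\nu+1}\ge Y_+$ and $C(T-\nu)\ge(-Y)_+$. Splitting the middle term into two halves gives the claim. ∎

The price of a cheap auction is $1+\xi_t$, where $\xi_t$ is a Bernoulli$(1/2+\theta)$ bit. This bit is *exposed* if $b_t=1$, or once a later statement is requested.

Let $\mathcal H_t$ consist of the algorithm's random seed, the values $\max\{x_s,2\}$ for $s\le t$, and the bits exposed by the end of auction $t$, before any statement at time $t$. It determines everything the algorithm has seen and done up to that point.

**Lemma 8.** *Given $\mathcal H_t$, the unexposed bits are independent Bernoulli$(1/2+\theta)$ variables. If $E\in\mathcal H_t$, at most $n$ bits are exposed on $E$, and $n\theta^2\le1/8$, then $P_\theta(E)\ge P_0(E)^2/2$.*

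*Proof.* The decision to expose a bit never depends on unexposed bits. We may therefore draw each bit from an i.i.d. stack at the moment it is exposed, which gives the first claim. The event $E$ depends only on the first $n$ bits of the stack and on independent variables whose law does not involve $\theta$. Cauchy–Schwarz, applied to the likelihood ratio of these bits, gives
$$P_0(E)^2\le P_\theta(E)(1-4\theta^2)^{-n}\le2P_\theta(E).\qquad∎$$

### 6.2 Proof of Theorem 4

We split time into $k+1$ windows. A window without a statement leaves more uncertainty in the balance than the remaining auctions can correct.

Let $p_\theta(3)=1/2$. Then $\mu(2)\le13/16$ and $\mu(3)\ge2$, so $v=3$. Lemma 6 and Hoeffding's inequality give $G^*\ge V_3-O(\ln T)$.

Put $u=T^{\beta_k}$. If, under $P_0$, there are more than $u$ low bids with probability at least $1/(4(k+1))$, then Lemma 7 proves the theorem. Assume otherwise. By the same lemma, it suffices to find $\theta$ with $\mathbb E_\theta|Y|=\Omega(u)$.

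Let $\eta=1/512$, and define
$$M_0=T,\qquad M_1=\lfloor\eta T/\sqrt u\rfloor,\qquad M_{i+1}=\lfloor\eta\sqrt{M_i}\rfloor\quad(1\le i\le k).$$
Since $(1-\beta_k/2)2^{-k}=\beta_k$, we have $M_{k+1}=\Theta(u)$. Both $u$ and $M_{i+1}$ are $o(M_i)$ for $0\le i\le k$.

The $k+1$ intervals $[T-M_i,T-M_{i+1})$ are disjoint. So for some $i$, the $i$th interval contains no statement time with $P_0$-probability at least $1/(k+1)$. Put $t=T-M_{i+1}$, and let $E\in\mathcal H_t$ be the event that:

- this interval contains no statement time;
- at most $u$ of the first $t$ bids are low;
- at least $M_i/3$ of the auctions in $(T-M_i,t]$ are cheap.

For large $T$, we have $P_0(E)\ge1/(2(k+1))$.

Let $H$ count the won cheap auctions up to $t$ whose bits are unexposed. On $E$ we have $M_i/4\le H\le T$. By Lemma 8, given $\mathcal H_t$, the balance $B_{t+1}$ is a known integer minus a Binomial$(H,1/2+\theta)$ variable. The remaining auctions cost between 0 and $3M_{i+1}$, so
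$$|B_{t+1}|\ge4M_{i+1}\quad\Longrightarrow\quad|Y|\ge M_{i+1}\ge M_{k+1}.\tag{8}$$

*Case $i\ge1$.* Take $\theta=0$. Every value of the binomial has probability at most $1/\sqrt H\le2/\sqrt{M_i}$. Given $\mathcal H_t$, on $E$, the premise of (8) therefore fails with probability at most $16\eta<1/2$. Hence $\mathbb E_0|Y|\ge M_{k+1}/(4(k+1))$.

*Case $i=0$.* Let $\theta'=1/(8\sqrt u)$. On $E$, the conditional means of $B_{t+1}$ under $0$ and $\theta'$ differ by $H\theta'\ge T/(32\sqrt u)$. So one of them has absolute value at least $T/(64\sqrt u)\ge8M_1$.

Split $E$ according to which one does. This gives $\theta\in\{0,\theta'\}$ and an event $E'\in\mathcal H_t$, contained in $E$, with $P_0(E')\ge1/(4(k+1))$, on which the mean under $\theta$ is this large. At most $u$ bits are exposed on $E'$, so Lemma 8 gives $P_\theta(E')\ge1/(32(k+1)^2)$.

The conditional standard deviation of $B_{t+1}$ is at most $\sqrt T=o(M_1)$. By Chebyshev's inequality, the premise of (8) holds on $E'$ with conditional probability $1-o(1)$. Hence $\mathbb E_\theta|Y|=\Omega(u)$. ∎

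### 6.3 Proof of Theorem 5

**(i)** Use $\rho$ and $n_j$ from Section 4.2, with no restriction on $k$. We introduce one rare price for each time scale. For $0\le j\le k$, put
$$\theta_j=\frac1{8\sqrt{n_j}},\qquad \sigma_j=4+k-j,\qquad p_\theta(\sigma_j)=\delta_j=\frac{\theta_j}{2C^2}.$$
Let $p_\theta(3)=5/12$. The price $C$ receives the remaining probability, which exceeds $1/15$. Then $\mu(2)<1$, $\mu(3)=2+\theta/2$ and $\mu(C)\ge9/4$, while $r=2$.

If $\theta\ge0$, the marginal price is 3, and every bid $b\ge\sigma_j$ has $\ell_3(b)\ge\delta_j/C$. If $\theta=-\theta_j$, then
$$\mu(\sigma_j)\le2-\theta_j/2+(k+1)C\delta_j<2.$$
In that case the marginal price $v$ exceeds $\sigma_j$, and every bid $b<\sigma_j$ has $\ell_v(b)\ge\delta_j/C$.

If, under $P_0$, there are more than $n_0$ low bids with probability at least $1/(2(k+1))$, then Lemmas 6 and 7 prove the claim. Assume otherwise.

The $k+1$ intervals $[n_j,n_{j+1})$ are disjoint. So for some $j$, the following event $E\in\mathcal H_{n_{j+1}}$ has $P_0$-probability at least $1/(2(k+1))$: no statement time lies in $[n_j,n_{j+1})$, and at most $n_0$ of the first $n_{j+1}$ bids are low. At most $2n_j$ bits are exposed on $E$.

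Split $E$ according to whether at least half of the first $n_{j+1}$ bids are $\sigma_j$ or more. Let $E'$ be the part with the larger $P_0$-probability. Take $\theta=\theta_j$ if at least half of these bids are $\sigma_j$ or more on $E'$, and $\theta=-\theta_j$ otherwise.

Lemma 8 gives $P_\theta(E')\ge1/(32C^2)$. By (5), on $E'$ the sum in Lemma 7 is at least
$$\frac{n_{j+1}}2\cdot\frac{\delta_j}C\ge\frac{\rho}{64C^3}.$$
Lemma 7 and the first part of Lemma 6 now give (i).

**(ii)** Use the same family with $k=0$, but set $\theta_0=a/\sqrt T$ for a constant $a\ge1$, so that $\delta_0=\theta_0/50$. Let $n=\lfloor T/(8a^2)\rfloor$. However many statements are requested, the first $n$ auctions expose at most $n$ bits.

Split the whole sample space according to whether at least half of the first $n$ bids are 4 or more. As in (i), Lemmas 7 and 8 give some $\theta=\pm\theta_0$ for which
$$V_v-G^A\ge\frac18\cdot\frac n2\cdot\frac{\delta_0}5-5=\Omega(\sqrt T/a).$$

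For either sign of $\theta$, we have $p(v)\ge1/15$, and $r$ is at distance at least $\theta_0/4$ from both $\mu(v-1)$ and $\mu(v)$. The second part of Lemma 6 and Hoeffding's inequality give
$$V_v-G^*=O\big(\ln T+\sqrt T\,e^{-a^2/200}\big).$$
The implied constants are absolute. Choosing $a$ large, and then $T$ large, proves (ii). ∎

## 7 Conclusions

For i.i.d. integer prices and each fixed number $k$ of statements, we have found the minimax regret exponent of budget-limited bidding with hidden payments. It is $\beta_k$ on a fixed grid of at least three prices whose nonzero probabilities are bounded below by a constant $\pi\le1/8$. It is $\alpha_k$ for arbitrary distributions with $k+5\le C\le T$.

These results locate both rates of [15]. Up to logarithms, $T^{2/3}$ is what an agent can achieve without seeing any price. The rate $\sqrt T$ is beaten with one statement when the constant may depend on the distribution, and cannot be beaten with any number of statements when it may not.

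Since $\alpha_k-1/2\ge2^{-k-3}$, Theorems 3 and 5 also show that $(1+o(1))\log_2\log_2T$ statements are necessary and sufficient for regret $\tilde O(\sqrt T)$ over all instances with $C\le T$. We leave open the exact logarithmic factors, and the distribution-free exponent when $C<k+5$.
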